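# Q-Learning for the Stochastic Shortest Path Problem with Zero-Cost Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theory of Q-Learning for the Stochastic Shortest Path (SSP) problem requires every cycle to have positive cost. The problem itself only needs the absence of negative cycles, and goal-reaching tasks such as FrozenLake lie between these two conditions. We prove three results for this class.

First, we give a necessary and sufficient condition on the model for Q-Learning to be stable under all asynchronous Robbins-Monro step-sizes. Second, suppose optimal actions lead from a zero-cost cycle to a random outcome. With persistent exploration and step-sizes such as $n^{-\omega}$, $1/2<\omega<1$, Q-Learning then almost surely never settles on a policy that terminates, whatever its initialization. Third, we add a vanishing penalty that needs no knowledge of the model. The resulting algorithm finds an optimal terminating policy after finitely many steps, almost surely, for costs of both signs and any order of updates.

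## 1 Introduction

In Reinforcement Learning (RL), an agent learns to control a system from sampled transitions. In the SSP problem, it must bring the system to a terminal state at the least expected total cost, without discounting. Guin and Bhatnagar [1] analyse actor-critic and critic-actor algorithms for this problem, tabulate the known guarantees by assumption, and compare with Q-Learning on FrozenLake. In its standard form that environment satisfies neither assumption in their table, because the agent can walk along the top row forever at no cost. Such cycles are common when reward is paid only at the goal. We determine what they do to Q-Learning, and how to repair it.

### 1.1 Related Work

A policy is proper if it terminates with probability $1$, and we always assume that one exists. A cycle is a non-terminal recurrent class of a policy (see Section 2). We distinguish three assumptions:

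- **Basic Assumption:** there are no cycles.
- **Standard Assumption:** every cycle has positive cost.
- **Minimal Assumption:** every cycle has nonnegative cost.

The last cannot be weakened, since following a negative cycle for a long time before terminating gives arbitrarily low cost.

Tsitsiklis [3] proved that Q-Learning converges under the Basic Assumption, and under the Standard Assumption if its iterates are bounded. Yu and Bertsekas [4] proved that boundedness. Under the Minimal Assumption, model-based methods are given in [5], [6].

It is known that zero-cost cycles create spurious solutions of the Bellman equation, and the algorithms of [7], [8] find and collapse these cycles. The recent analysis of Q-Learning for reachability in [9] assumes that they are absent. General results on nonexpansive stochastic approximation [10] give convergence to some fixed point, under stronger step-size conditions, without identifying it. For nonnegative costs, a small fixed cost perturbation is used in [11], [12]. Reachability objectives can also be learned in the limit through a sequence of discounted problems [13].

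| Assumption | Dynamic Programming | Stability of Q-Learning | Behaviour of Q-Learning | Penalized Q-Learning |
|---|---|---|---|---|
| Basic | [2] | [3] | Optimal [3] | Theorem 3 |
| Standard | [2] | [4] | Optimal [3], [4] | Theorem 3 |
| Minimal | [5], [6] | Exact criterion (Theorem 1) | Can fail almost surely (Theorem 2) | Theorem 3 |

*Table 1: Guarantees under the three assumptions.*

Several ideas are borrowed. The perturbation in Lemma 1 is from [5], and the invariance of Q-Learning under potential shaping is from [14]. The bias caused by optimizing over noisy estimates is discussed in [15]. Excluding a limit by repeated chances of escape follows [16].

### 1.2 Contributions

1. We identify exactly the SSP problems on which Q-Learning is stable under the step-size conditions of [3], [4].
2. We show that on these problems, with persistent exploration, it converges to a random solution of the Bellman equation.
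3. We give a condition on the model under which it fails with probability $1$ from every initialization. FrozenLake $4\times4$ meets it. When the condition does not hold, a high initialization gives the correct values with high probability.
4. We give a modified Q-Learning algorithm that is correct under the Minimal Assumption, provided only that every state-action pair is updated infinitely often.

## 2 Preliminaries

We consider a Markov Decision Process with finite state space $S$, finite action space $A$, transition probabilities $p(i,u,j)$ and costs $g(i,u,j)$ of either sign. The state $i_0$ is absorbing and cost-free, and all value functions vanish there. Let $S^-=S\setminus\{i_0\}$, $X=S^-\times A$ and $d=|X|$. For a pair $x=(i,u)$ we write $p(x,j)$ and $g(x,j)$. If $p(x,j)>0$, then $(x,j)$ is a *transition* and $j$ is a *successor* of $x$.

Policies are stationary and deterministic. A policy is *proper* if it reaches $i_0$ almost surely (a.s.) from every state. The following holds throughout.

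**Assumption 1.** There is a proper policy.

Let $V^*(i)$ be the least expected total cost from $i$ over proper policies.

A *cycle* is the set of pairs $(i,f(i))$, where $f$ is a policy and $i$ ranges over a recurrent class of $f$ other than $\{i_0\}$. There are finitely many cycles. The *cost* of a cycle is the stationary mean of its one-step cost, and a *zero cycle* has cost $0$. A cycle is *silent* if every closed walk along its transitions has total cost exactly $0$. A silent cycle is a zero cycle.

**Fact 1** ([2]). Under the Standard Assumption, $V^*$ is attained by a single proper policy and is the unique solution of the Bellman equation $V(i)=\min_u\sum_jp(i,u,j)(g(i,u,j)+V(j))$.

**Lemma 1.** Under the Minimal Assumption, there are $s_0>0$ and a proper policy $f^*$ attaining $V^*$ with the following property. Let $h$ be its expected termination time, and put
$$Q^*(x)=\sum_jp(x,j)\big(g(x,j)+V^*(j)\big),\qquad H(x)=1+\sum_jp(x,j)h(j).$$
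Then
$$\min_u\big(Q^*(i,u)+sH(i,u)\big)=V^*(i)+sh(i),\qquad 0\le s\le s_0.\tag{1}$$
No proper policy attaining $V^*$ has a smaller expected termination time.

*Proof.* For $s>0$, the costs $g+s$ satisfy the Standard Assumption. By Fact 1 and finiteness, one proper policy $f^*$ is optimal along a sequence $s\downarrow0$. For these $s$, (1) holds with the value of $f^*$ in place of $V^*$, and $f^*(i)$ attains the minimum. The inequalities involved are affine in $s$, so they hold on an interval $[0,s_0]$. Summing them along a trajectory of a proper policy $f$, with value $V^f$ and expected time $h^f$, gives $V^f+sh^f\ge V^{f^*}+sh$. All the claims follow. ∎

For a function $V$, the *reduced cost* of a transition from $x=(i,u)$ is $c^V(x,j)=g(x,j)+V(j)-V(i)$. Replacing $g$ by $c^V$ does not change the cost of a cycle or of a closed walk.

**Lemma 2.** Suppose $c^V$ has nonnegative mean at every pair of a cycle. Then the cycle is silent if and only if $c^V$ vanishes on its transitions.

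*Proof.* Sufficiency is clear. If the cycle is silent, strong connectivity gives a function $b$ with $c^V((i,u),j)=b(j)-b(i)$ on its transitions. This $b$ is subharmonic for a finite irreducible chain, so it is constant. ∎

Under the Minimal Assumption we write $c=c^{V^*}$. Its mean at $x=(i,u)$ is $\Delta(x)=Q^*(x)-V^*(i)\ge0$.

- A pair is *tight* if $\Delta(x)=0$. Every state in $S^-$ has a tight pair, and the zero cycles are the cycles made of tight pairs.
- A tight pair is *noisy* if $c$ is nonzero on one of its transitions.
- A zero cycle is *exposed* if a noisy pair can be reached from it using only tight pairs. This includes the case in which it contains one.

**Remark 1.** The total cost of a terminating trajectory from $i$ is $V^*(i)$ plus the sum of its reduced costs. So a zero cycle is exposed whenever the total cost of $f^*$ from one of its states is not a.s. constant. If $g\ge0$, or if costs are incurred only on termination, then the Minimal Assumption holds and all zero cycles are silent.

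## 3 Q-Learning in the Tabular Setting

Let $\{\mathcal F_n\}$ be a filtration. The samples $\eta_n(x)$, $x\in X$, are $\mathcal F_{n+1}$-measurable, have laws $p(x,\cdot)$, and are independent of each other and of $\mathcal F_n$. Starting from a table $Q_0$, the update is
$$Q_{n+1}(x)=Q_n(x)+\alpha_n(x)\big[g(x,\eta_n(x))+\delta_n+V_n(\eta_n(x))-Q_n(x)\big],\tag{2}$$
where $V_n(i)=\min_uQ_n(i,u)$. Q-Learning is the case $\delta_n=0$, which we consider until Section 5. A policy is *greedy* for $Q_n$ if it attains these minima.

**Assumption 2 (Robbins-Monro).** Each $\alpha_n(x)\in[0,1]$ is $\mathcal F_n$-measurable, and a.s. $\sum_n\alpha_n(x)=\infty$ and $\sum_n\alpha_n(x)^2<\infty$.

**Fact 2** ([3], [4]). Under the Standard Assumption and Assumption 2, Q-Learning converges a.s. to $Q^*$.

The update is monotone in $Q_n$. By comparison with constant integer tables, Fact 2 therefore holds simultaneously for all starting times and starting tables.

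Our convergence results use the usual count-based step-sizes. Let $Z_n\subseteq X$ be the $\mathcal F_n$-measurable set of pairs updated at time $n$, and let $\nu(x,n)$ be the number of updates of $x$ before time $n$.

**Assumption 3 (Step-Sizes).** $\alpha_n(x)=a(\nu(x,n))I\{x\in Z_n\}$, where $a(n)\in(0,1]$ is nonincreasing, $\sum_na(n)=\infty$ and $\sum_na(n)^2<\infty$. Every pair is a.s. updated infinitely often.

**Assumption 4 (Persistent Exploration).** There are $m_0$ and $\kappa>0$ such that, for all $n$ and $x$,
$$P(x\in Z_m\text{ for some }n\le m<n+m_0\mid\mathcal F_n)\ge\kappa.$$
Also, $\sup_na(\lfloor n/2\rfloor)/a(n)<\infty$.

**Assumption 5.** $1/a(n+1)-1/a(n)\to0$.

**Remark 2.** The step-sizes $(n+1)^{-\omega}$ with $1/2<\omega<1$, and $\log(n+3)/(n+3)$, meet all these conditions. Assumption 4 covers synchronous updates and i.i.d. sampling with full support. It also covers online $\epsilon$-greedy learning with fixed $\epsilon>0$ and a restart after each episode, if every state is reachable from the initial distribution.

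## 4 Convergence Analysis of Q-Learning

For a function $V$, put $q_n(i,u)=Q_n(i,u)-V(i)$ and $v_n=V_n-V$. Then (2) becomes
$$q_{n+1}(x)=(1-\alpha_n(x))q_n(x)+\alpha_n(x)\big[c^V(x,\eta_n(x))+\delta_n+v_n(\eta_n(x))\big].\tag{3}$$
We take $V=V^*$ unless stated otherwise. The *running average* of a sequence $\xi_n(x)$ is defined by $Y_{n+1}(x)=(1-\alpha_n(x))Y_n(x)+\alpha_n(x)\xi_n(x)$. It starts from $0$ unless stated otherwise.

### 4.1 Stability

This subsection uses only Assumptions 1 and 2, besides the hypotheses stated.

**Lemma 3.** For a proper policy $f$, let $\bar Q_n$ follow the Q-Learning recursion from $Q_0$, with $V_n(j)$ replaced by $\bar Q_n(j,f(j))$. Then $Q_n\le\bar Q_n$, and $\bar Q_n$ converges a.s. to the Q-value of $f$. In particular, under the Minimal Assumption, $\limsup_nQ_n\le Q^*$ a.s.

*Proof.* The inequality follows by induction. The recursion for $\bar Q_n$ is Q-Learning for a proper one-action problem with state space $X$, so Fact 2 applies. ∎

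**Lemma 4.** Let $Y_n$ be the running average of $c^V(x,\eta_n(x))+\delta_n$, with any $V$, $\delta_n$ and $Y_0$. Put $\Lambda=\max_x(Y_m(x)-q_m(x))^+$. If $Y_k\ge0$ for $m\le k<n$, then $q_n\ge Y_n-\Lambda$.

*Proof.* If $q_k\ge Y_k-\Lambda$ and $Y_k\ge0$, then $v_k\ge-\Lambda$ on $S$. Now (3) gives $q_{k+1}\ge Y_{k+1}-\Lambda$. ∎

**Lemma 5.** If every cycle is silent or has positive cost, then $\sup_n\|Q_n\|<\infty$ a.s.

*Proof.* Let $X_0$ be the union of the silent cycles. Subtract a small $\epsilon>0$ from the costs of all pairs outside $X_0$. The Minimal Assumption still holds. Let $V$ be the optimal value of the modified problem.

By Lemma 1, the reduced costs $c^V$ of the original problem have mean at least $\epsilon$ outside $X_0$, and nonnegative mean on $X_0$. By Lemma 2 they vanish on all transitions from $X_0$. Their running averages are thus identically $0$ on $X_0$, and converge a.s. to positive limits elsewhere. Lemma 4 bounds $Q_n$ below, and Lemma 3 bounds it above. ∎

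**Lemma 6.** Suppose a cycle $\mathcal C$ has cost $\lambda\le0$ and is not silent. For every $Q_0$ there are step-sizes satisfying Assumption 2 with $\inf_{n,x}Q_n(x)=-\infty$ a.s.

*Proof.* By solving the Poisson equation on $\mathcal C$, choose $V$ so that $c^V$ has mean $\lambda$ at each pair of $\mathcal C$. Draw one independent reduced cost for each of these pairs, and let $\chi$ be the smallest.

We claim that $E\chi<0$. This is clear if $\lambda<0$. If $\lambda=0$, one of the draws, say $c_1$, is not constant, so $\mathcal C$ has a second pair, with draw $c_2$. Then $E\chi\le-\frac12E|c_1-c_2|<0$.

We build the step-sizes in stages $k=1,2,\dots$. Let $\ell_k$ be the minimum of $q$ over $\mathcal C$ when stage $k$ begins.

1. Freeze a pair attaining $\ell_k$. Update only the other pairs of $\mathcal C$, with step-size $1/(n+1)$ at time $n$, until $q\le\ell_k+k^{-2}$ on $\mathcal C$.
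2. Update all pairs of $X$ once, with step-size $1/k$.

Step 1 ends a.s. Indeed, $q-\ell_k$ is dominated there by Q-Learning for the one-action problem on $\mathcal C$ in which the frozen state is terminal. That problem is proper and has nonpositive values, so Fact 2 applies.

These step-sizes satisfy $\sum_n\alpha_n(x)\ge\sum_k1/k$ and $\sum_n\alpha_n(x)^2\le\pi^2/3$. By (3),
$$\ell_{k+1}\le\ell_k+k^{-2}+\chi_k/k,$$
where the $\chi_k$ are independent copies of $\chi$. Since $\sum_k(\chi_k-E\chi)/k$ converges a.s., $\ell_k\to-\infty$. ∎

**Lemma 7.** Let the Minimal Assumption hold, let $G\subseteq S^-$ contain the states of all zero cycles, and let $b\in\mathbb R^G$. Replace $v_n(j)$ in (3) by $b(j)$ for $j\in G$. The resulting iterates converge a.s. to a table $q^b$ that is continuous in $b$, and $q^0=\Delta$.

*Proof.* Use the costs $c$, and redirect each transition into $j\in G$ to a new state that terminates at cost $b(j)$. The recursion is Q-Learning for this problem, with the new states initialized at their exact values. Its cycles avoid $G$, so it satisfies the Standard Assumption and Fact 2 applies. Its optimal Q-value is $1$-Lipschitz in $b$. For $b=0$, the table $\Delta$ solves its Bellman equation. ∎

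### 4.2 Behaviour over Short Windows

Let the Minimal Assumption and Assumptions 3 and 4 hold. Put $t(n)=\sum_{k<n}a(k)$, and call $t(m')-t(m)$ the *length* of $[m,m']$. Unrolling (3) gives
$$q_{m'}(x)=\Pi\,q_m(x)+\sum_{k=m}^{m'-1}w_k\big[c(x,\eta_k(x))+v_k(\eta_k(x))\big],\tag{4}$$
where
$$\Pi=\prod_{m\le k<m'}(1-\alpha_k(x)),\qquad w_k=\alpha_k(x)\prod_{k<l<m'}(1-\alpha_l(x)),\qquad \Pi+\sum_kw_k=1.$$

We use *Abel's inequality* in the following form. If $b_k\in[0,b]$ is monotone and every sum of consecutive $y_k$ is at most $\varepsilon\ge0$, then $\sum_kb_ky_k\le b\varepsilon$. This holds because the sets $\{k:b_k>s\}$ are intervals.

For a time interval $I$, let $\varepsilon^\pm(I)$ be the largest value of
$$\pm\sum_k\alpha_k(x)\big(c(x,\eta_k(x))-\Delta(x)\big)$$
over all pairs $x$ and all (possibly empty) runs of consecutive steps in $I$. Let $\varepsilon(I)$ be the larger of the two. By Abel's inequality, the cost terms in (4) sum to $(1-\Pi)\Delta(x)$ plus an error in $[-\varepsilon^-,\varepsilon^+]$.

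**Lemma 8.** There are constants $0<r_0\le1\le r_1$ such that a.s., for every $\rho>0$ and all large $m$:

(i) $a(\nu(x,m))\le r_1a(m)$ for all $x$.

(ii) If $[m,m']$ has length at least $\rho$, then for every transition $(x,j)$,
$$\sum_kw_kI\{\eta_k(x)=j\}\ge\gamma(\rho):=r_0\rho e^{-4r_1\rho}.$$

*Proof.* Let $I_l$ indicate that the transition $(x,j)$ is used in an update during $[lm_0,(l+1)m_0)$. Then $E[I_l\mid\mathcal F_{lm_0}]\ge\kappa'$ for a constant $\kappa'\in(0,1]$. The martingale strong law gives $\liminf_m\nu(x,m)/m\ge\kappa'/m_0$. With the last part of Assumption 4, this proves (i).

The series $\sum_la((l+1)m_0)(I_l-E[I_l\mid\mathcal F_{lm_0}])$ converges a.s., and $a(\nu(x,k))\ge a(k)$. Hence, as $m\to\infty$ and uniformly in $m'$,
$$\sum_{m\le k<m'}\alpha_k(x)I\{\eta_k(x)=j\}\ge\frac{\kappa'}{m_0}\big(t(m')-t(m)\big)-o(1).$$
Apply this to the shortest final part of $[m,m']$ of length at least $\rho$. For large $m$ its length is at most $2\rho$, so by (i) the products in $w_k$ are at least $e^{-4r_1\rho}$ there. Take $r_0=\kappa'/(2m_0)$. ∎

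Given a time $n$ and a window length $\rho$, let $n_0=n$, and let $n_{l+1}$ be the first time with $t(n_{l+1})-t(n_l)\ge\rho$. The next three lemmas hold a.s. for all large $n$. For a zero cycle $\mathcal C$, define
$$U_n=\max_{x\text{ tight}}q_n(x)^+,\qquad L_n=\max_x(-q_n(x))^+,\qquad M_n=\max_{x\in\mathcal C}q_n(x).$$
Then $-L_n\le v_n\le U_n$, $-M_n\le L_n$, and $v_n\le M_n$ on the states of $\mathcal C$. By (3) and Lemma 2,
$$M_n\text{ is nonincreasing if }\mathcal C\text{ is silent.}\tag{5}$$

**Lemma 9.** Let $\rho=1$, $I=[n,n_1]$ and $C_0=e^{4r_1}$. For $k\in I$,
$$U_k\le U_n+C_0\varepsilon^+(I),\qquad M_k\le M_n+C_0\varepsilon^+(I),\qquad L_k\le L_n+C_0\varepsilon^-(I).$$

*Proof.* Let $U=\max_{k\in I}U_k$, and suppose $U>U_n$. Apply (4) from time $n$ to a pair and time attaining $U$. This gives $U\le\Pi U_n+(1-\Pi)U+\varepsilon^+(I)$, and $\Pi\ge1/C_0$. The other two bounds follow in the same way, using $\Delta\ge0$ for the last. ∎

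The next lemma shows that a low estimate spreads backwards along tight pairs.

**Lemma 10.** Let $\mathcal G$ be a set of tight pairs, each of which starts a walk to the state $i^*$ that uses only pairs of $\mathcal G$. Let $D,\varepsilon\ge0$, and suppose that on $[n,n_d]$:

- $q_k(x)\le U$ and $v_k(j)\le U$ for all $x\in\mathcal G$ and their successors $j$;
- for $x\in\mathcal G$, every sum of consecutive terms $\alpha_k(x)c(x,\eta_k(x))$ is at most $\varepsilon$;
- $v_k(i^*)\le U-D$.

Then $q_{n_d}(x)\le U+d\varepsilon-\gamma(\rho)^dD$ for all $x\in\mathcal G$.

*Proof.* Write $\gamma=\gamma(\rho)\le1$. Suppose the shortest such walk from $x$ has $l$ transitions, so that $1\le l\le d$. We show by induction on $l$ that $q_k(x)\le U+l\varepsilon-\gamma^lD$ on $[n_l,n_d]$.

The next state $j$ on the walk satisfies $v_k(j)\le U+(l-1)\varepsilon-\gamma^{l-1}D$ on $[n_{l-1},n_d]$. This is the third hypothesis if $l=1$, and follows from the induction hypothesis otherwise. Apply (4) from time $n_{l-1}$. By Lemma 8, the updates with successor $j$ have total weight at least $\gamma$. The cost terms add at most $\varepsilon$. ∎

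In the other direction, a proper greedy policy forces the lowest estimate up.

**Lemma 11.** Let $\rho=1$ and $\varepsilon=\varepsilon([n,n_1])$. There are constants $\theta\in(0,1)$ and $C_1$ such that, if some policy greedy for $Q_{n_1}$ is proper, then
$$L_{n_1}\le(1-\theta)L_n+C_1(U_n+\varepsilon).$$

*Proof.* Put $m=n_1$, and let $U$ and $L$ be the maxima of $U_k$ and $L_k$ on $[n,m]$. By Lemma 9, it suffices to find $\theta\in(0,1)$ such that $U+\varepsilon\le\theta L$ implies $L_m\le(1-\theta)L$. So assume $U+\varepsilon\le\theta L$.

Let $k\le m$ satisfy $t(k)-t(n)\ge1/2$, and let $x$ be a greedy pair at state $j$ and time $k$. Applying (4) on $[n,k]$ gives
$$U\ge q_k(x)\ge-L+\gamma(\tfrac12)\Delta(x)-\varepsilon,$$
so $\Delta(x)\le2L/\gamma(\frac12)$. Applying it on $[k,m]$ then gives
$$v_m(j)\le v_k(j)+C_2\big(t(m)-t(k)\big)L+\varepsilon,\qquad C_2=r_1\big(2+2/\gamma(\tfrac12)\big).\tag{6}$$

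Define $D_0=1$, $\rho_l=D_l/(8C_2)$, $D_{l+1}=\gamma(\rho_l)D_l/4$ and $\theta=D_d$. We claim that $v_m(j)\ge-L+D_lL$ if the proper greedy policy can reach $i_0$ from $j$ in $l\le d$ transitions. This holds for $j=i_0$ and $l=0$.

Suppose it holds for $j$ and $l<d$. Take the shortest final part of $[n,m]$ of length at least $\rho_l$. Its length is at most $2\rho_l\le1/2$. Since $\varepsilon\le D_{l+1}L\le D_lL/4$, (6) gives $v_k(j)\ge-L+D_lL/2$ on it. For any pair $x$ with successor $j$, (4) and Lemma 8 give
$$q_m(x)\ge-L+\gamma(\rho_l)D_lL/2-\varepsilon\ge-L+D_{l+1}L.$$
This proves the claim. Every state is covered, because the policy is proper. ∎

### 4.3 Effect of the Noise

Now add Assumption 5. Let $\tau_l$ be the times $n_l$ for $n=0$ and $\rho=1$. Put $\sigma_l=\sqrt{a(\tau_l)}$ and $\gamma=\gamma(1)$. Assumption 5 gives $\log(a(k)/a(k+1))=o(a(k))$, so $\sigma_{l+1}/\sigma_l\to1$.

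Call a nonnegative sequence $y_l$ *controlled* on an event if, a.s. on that event, $y_l\le R_l$ for all large $l$, where $R_l\ge0$ and $ER_l=O(\sigma_l)$. We will use the following rule:
$$\text{if }y_{l+1}\le\beta y_l+y'_l\text{ for large }l,\ 0\le\beta<1,\text{ and }y'_l\text{ is controlled, then so is }y_l.\tag{7}$$
It follows by unrolling, since $\beta^l=o(\sigma_l)$ and $\sum_{m<l}\beta^{l-1-m}\sigma_m=O(\sigma_l)$.

**Lemma 12.** The sequences $\varepsilon([\tau_l,\tau_{l+1}])$ and $U_{\tau_l}$ are controlled on the whole space.

*Proof.* Take $f=f^*$ in Lemma 3, and put $e_k=\bar Q_k-Q^*$. Then $e_k\to0$ a.s., and
$$e_{k+1}(x)=(1-\alpha_k(x))e_k(x)+\alpha_k(x)\big[(Pe_k)(x)+\xi_k(x)\big].$$
Here $(Pe)(x)=\sum_{j\in S^-}p(x,j)e(j,f^*(j))$, and $\xi_k$ is a martingale difference of size $O(1+\|e_k\|)$. We use the norm $\|e\|=\max_x|e(x)|/H(x)$. Since $PH=H-1$, we have $\|Pe\|\le\beta\|e\|$ with $\beta=1-1/\max H$.

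Let $\zeta_l$ be the largest absolute sum of consecutive terms $\alpha_k(x)\xi_k(x)$ in $[\tau_l,\tau_{l+1}]$. Multiplying these terms by $I\{\alpha_k(x)\le r_1a(k),\ \|e_k\|\le1\}$ a.s. changes only finitely many of them. On this window $\sum_ka(k)^2\le2\sigma_l^2$, so Doob's inequality shows that $\zeta_l$ is controlled. The same argument applies to $\varepsilon([\tau_l,\tau_{l+1}])$.

Put $y_l=\|e_{\tau_l}\|$, and let $W_k$ be the running average of $\xi_k$ started at time $\tau_l$. On the window, $\|W_k\|\le\zeta_l$ by Abel's inequality. Induction on $k$, using $\beta(2-\beta)\le1$, gives
$$\|e_k-W_k\|\le y_l+\frac{\zeta_l}{1-\beta},\qquad\|Pe_k\|\le\beta y_l+\frac{\zeta_l}{1-\beta}.$$
As $1-\Pi\ge\gamma$ for large $l$, we obtain
$$y_{l+1}\le\big(1-\gamma(1-\beta)\big)y_l+\frac{2\zeta_l}{1-\beta}.$$
Now apply (7) and $U_{\tau_l}\le y_l\max H$. ∎

**Lemma 13.** Fix a noisy pair $x^*$, a number $K\ge0$ and an integer $R\ge1$. There are events $A_l=A_l(K,R)$ with the following properties.

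(i) A.s. for all large $l$, on $A_l$, every pair $x$ and every run of consecutive steps in $[\tau_l,\tau_{l+R}]$ satisfy
$$\Big|\sum_k\alpha_k(x)\big(c(x,\eta_k(x))-\Delta(x)+K\sigma_lI\{x=x^*\}\big)\Big|\le\sigma_l.$$

(ii) If $\mathcal E\in\mathcal F_\infty$, $B_l\in\mathcal F_{\tau_l}$ and $P(\mathcal E\cap B_l\cap A_l)\to0$, then $P(\mathcal E\cap B_l)\to0$.

*Proof.* For each $x$, list the samples used in its updates from time $\tau_l$ on. These lists are i.i.d. sequences, independent of each other and of $\mathcal F_{\tau_l}$. To see this, attach test functions of mean $1$ to finitely many list positions. Their product over the positions used so far is a bounded martingale.

Let $A_l$ be the event that, along every list, the first $\lceil4R/\sigma_l^2\rceil$ partial sums of $c-\Delta+K\sigma_lI\{x=x^*\}$ are at most $1/(2r_1\sigma_l)$ in absolute value. By Donsker's theorem, these sums multiplied by $\sigma_l$ converge in law to independent Brownian motions on $[0,4R]$. The one for $x^*$ has drift $K$ and positive variance, and the others have no drift. Each stays in $(-1/(2r_1),1/(2r_1))$ with positive probability. So $\liminf_lP(A_l)>0$.

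For large $l$, the interval $[\tau_l,\tau_{l+R}]$ has at most $4R/\sigma_l^2$ steps. The step-sizes along a list are nonincreasing and at most $r_1\sigma_l^2$. Abel's inequality gives (i).

Finally, $P(\mathcal E\mid\mathcal F_{\tau_l})\to I\{\mathcal E\}$ in $L^1$, and $A_l$ is independent of $\mathcal F_{\tau_l}$. Hence $P(\mathcal E\cap B_l\cap A_l)=P(A_l)P(\mathcal E\cap B_l)+o(1)$, which gives (ii). ∎

### 4.4 Main Results

**Theorem 1.** Under Assumption 1, the following are equivalent.

(a) Q-Learning is a.s. bounded for every $Q_0$ and all step-sizes satisfying Assumption 2.

(b) Every cycle is silent or has positive cost.

*Proof.* Combine Lemmas 5 and 6. ∎

**Theorem 2.** Let the Minimal Assumption and Assumptions 1, 3 and 4 hold.

(a) If all zero cycles are silent, then $Q_n$ converges a.s. to a random solution $Q_\infty\le Q^*$ of the Bellman equation.

(b) Let a zero cycle $\mathcal C$ be exposed, and let Assumption 5 hold. Then, for every $Q_0$, a.s. there are infinitely many $n$ at which every greedy policy is improper.

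(c) In the setting of (b), suppose also that all zero cycles are silent. Then a.s. $\lim_nV_n(i)<V^*(i)$ at every state of $\mathcal C$, and for **all** large $n$ every greedy policy is improper.

(d) If no zero cycle is exposed and $a(0)<1$, then $P(Q_n\to Q^*)\to1$ as $\min_xQ_0(x)\to\infty$.

*Proof.* **Part (a).** The iterates are bounded by Lemma 5. Fix a zero cycle $\mathcal C$. By (5), $M_n$ decreases to a finite limit $M_\infty$. We claim that $v_n(i)\to M_\infty$ at each state $i$ of $\mathcal C$.

Otherwise, since $v_n(i)\le M_n$, there is $D>0$ with $v_n(i)\le M_\infty-2D$ for infinitely many $n$. By boundedness and Lemma 8, $|v_{k+1}(i)-v_k(i)|=O(a(k))$. So for a small enough $\rho$, and for these $n$, we have $v_k(i)\le M_n-D$ on $[n,n_d]$. Lemma 10, with $\mathcal G=\mathcal C$, $U=M_n$ and $\varepsilon=0$, gives $M_{n_d}\le M_n-\gamma(\rho)^dD$. This contradicts the convergence of $M_n$.

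Thus $v_n$ has a limit $b$ on the set $G$ of states of zero cycles. Take rational vectors $b^-<b<b^+$. From some time on, $q_n$ lies between the recursions of Lemma 7 for $b^-$ and $b^+$, started at that time from the current table. Hence $q_n\to q^b$. Since $b=\lim v_n$ on $G$, the Bellman equation of $q^b$ is that of the original problem in reduced form. Lemma 3 gives $Q_\infty\le Q^*$.

**A common step for (b) and (c).** Let $x^*=(i^*,u^*)$ be a noisy pair reachable from $\mathcal C$ through tight pairs. Fix $J>0$ and $K\ge1/\gamma$. Write
$$n=\tau_l,\qquad n'=\tau_{l+d+1},\qquad\sigma=\sigma_l,\qquad J'=J+(d+1)C_0.$$
Suppose $l$ is large, $U_n\le J\sigma$, and $A_l(K,d+1)$ occurs. Each window in $[n,n']$ then has $\varepsilon^+\le\sigma$ and $\varepsilon^-\le(1+2r_1K)\sigma$. By Lemma 9, $U_k\le J'\sigma$ on $[n,n']$. By (4) and Lemma 13,
$$v_k(i^*)\le q_k(x^*)\le J'\sigma-(\gamma K-1)\sigma\quad\text{on }[\tau_{l+1},n'].$$
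Apply Lemma 10 from time $\tau_{l+1}$ to the tight pairs from which $i^*$ can be reached through tight pairs. These include all of $\mathcal C$, so
$$U_{n'}\le J'\sigma,\qquad M_{n'}\le\big(J'+d+1-\gamma^{d+1}K\big)\sigma.\tag{8}$$
If also $L_n\le J\sigma$, then Lemma 9 gives
$$L_{n'}\le(J'+C_3K)\sigma,\qquad C_3=2r_1C_0(d+1).\tag{9}$$

**Part (c).** Let $\mathcal E=\{M_k\ge0\text{ for all }k\}$ and $B_l=\{U_{\tau_l}\le J\sigma_l\}$. Choose $K$ so that (8) gives $M_{n'}<0$. Then $P(\mathcal E\cap B_l\cap A_l)\to0$, so $P(\mathcal E\cap B_l)\to0$ by Lemma 13. Lemma 12 gives $\limsup_lP(B_l^c)=O(1/J)$. Letting $J\to\infty$ shows that $P(\mathcal E)=0$. By (5), $v_\infty=\lim v_n$ is negative on the states of $\mathcal C$.

For large $n$, every action greedy for $Q_n$ is greedy for $Q_\infty$. Such a pair $x=(i,u)$ satisfies
$$v_\infty(i)=\Delta(x)+\sum_jp(x,j)v_\infty(j),\qquad\Delta(x)\ge0.$$
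So the set of states minimizing $v_\infty$ is closed under greedy actions. The minimum is negative, so this set does not contain $i_0$.

**Part (b).** Let $\mathcal E$ be the event that for all large $k$ some policy greedy for $Q_k$ is proper. By Lemmas 11 and 12 and (7), $L_{\tau_l}$ is controlled on $\mathcal E$. Choose $R$ with $(1-\theta)^RC_3<\gamma^{d+1}$.

Let $B'_l\in\mathcal F_{n'}$ be the event that (8) and (9) hold, and put $n''=\tau_{l+d+1+R}$. On $\mathcal E\cap B'_l\cap A_{l+d+1}(0,R)$, for large $l$, each window in $[n',n'']$ has $\varepsilon\le\sigma$. Applying Lemmas 9 and 11 to these $R$ windows gives
$$-M_{n''}\ge(\gamma^{d+1}K-C_4)\sigma,\qquad L_{n''}\le\big((1-\theta)^RC_3K+C_4\big)\sigma,$$
where $C_4$ depends on $J$ and $R$ but not on $K$. For $K$ large this contradicts $-M_{n''}\le L_{n''}$. So the probability of this intersection tends to $0$, and Lemma 13 gives $P(\mathcal E\cap B'_l)\to0$.

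Now let $B_l=\{\max(U_{\tau_l},L_{\tau_l})\le J\sigma_l\}$. By the common step,
$$P\big(\mathcal E\cap B_l\cap A_l(K,d+1)\big)\le P(\mathcal E\cap B'_l)+o(1)\to0.$$
A second use of Lemma 13 gives $P(\mathcal E\cap B_l)\to0$. Since $\limsup_lP(\mathcal E\setminus B_l)=O(1/J)$, we conclude that $P(\mathcal E)=0$.

**Part (d).** Let $G$ be the set of non-terminal states reachable from zero cycles through tight pairs. Tight pairs at these states have $c\equiv0$ and lead into $G\cup\{i_0\}$. Let $q'_n$ be the recursion of Lemma 7 with $b=0$ and $q'_0=0$, so that $q'_n\to\Delta$.

Given $\epsilon>0$, choose $N$ so that, with probability at least $1-\epsilon$, $q'_n(x)\ge0$ for all $n\ge N$ and all non-tight $x$. Since $a(0)<1$, Lemma 4 with $Y_0=q_0$ shows that $q_n\ge0$ for all $n\le N$ once $Q_0$ is large enough.

On this event, induction gives $q_n\ge q'_n$ and $v_n\ge0$ on $G$ for all $n$. The first property passes to $n+1$ by monotonicity. For the second, tight pairs at $G$ are updated by averaging nonnegative numbers, and the other pairs are bounded below by $0$ up to time $N$ and by $q'_n$ afterwards. Lemma 3 now gives $q_n\to\Delta$. ∎

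## 5 A Q-Learning Algorithm with a Vanishing Penalty

We use (2) with a penalty $\delta_n>0$ that decreases only at the end of a *round*. A round ends when every pair has received step-sizes summing to at least $1$. Section 7 shows that a penalty which vanishes with time or with visit counts would not suffice.

**Algorithm 1: Penalized Q-Learning**

**Input:** step-sizes and update sets satisfying Assumption 3.

1. Choose any $Q_0$. Set $k=0$, and $z(x)=0$ for all $x$.
2. At each time $n\ge0$:
   - Set $\delta_n=\bar\delta_k:=(k+1)^{-1/3}$.
   - For $x\in Z_n$, perform update (2) and add $\alpha_n(x)$ to $z(x)$.
   - If $z(x)\ge1$ for all $x$, increase $k$ by one and reset $z$ to $0$.

**Remark 3.** The algorithm stores $O(|S||A|)$ numbers and does not estimate the model or search for cycles. Assumptions 4 and 5 are not needed, so exploration may vanish and $a(n)=1/(n+1)$ is allowed.

## 6 Convergence Analysis of the Penalized Algorithm

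**Lemma 14.** The running average $W_n(x)$ of a bounded martingale difference sequence satisfies $W_n(x)=o(\delta_n)$ a.s.

*Proof.* Index the updates of $x$ by $m$, and put $t(m)=\sum_{r<m}a(r)$ as before. By monotonicity, $a(m)t(m)\le\sum_ra(r)^2$. So on the block $\{m:l\le t(m)<l+1\}$, the squared step-sizes sum to $O(1/l)$.

By the maximal Azuma-Hoeffding inequality and the Borel-Cantelli lemma, all sums of consecutive step-weighted noise terms in block $l$ are a.s. $O(\sqrt{\log l/l})$. By Abel's inequality, block $l$ contributes at most $e^{l+2-l'}$ times this bound to the running average during block $l'\ge l$. Summing gives $W=O(\sqrt{\log l'/l'})$. During round $k$ we have $l'\ge k$, and $\sqrt{\log k/k}=o(\bar\delta_k)$. ∎

**Lemma 15.** Under the Minimal Assumption, the iterates of Algorithm 1 are a.s. bounded.

*Proof.* Since $\delta_n\le1$, Lemma 3 for the costs $g+1$ gives an upper bound. Since $\Delta\ge0$ and $\delta_n$ is nonincreasing, Lemma 14 shows that in round $k$ the running average of $c+\delta_n$ is at least $(1-e^{-k})\delta_n-o(\delta_n)$. This is eventually nonnegative, so Lemma 4 gives a lower bound. ∎

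**Theorem 3.** Let the Minimal Assumption and Assumptions 1 and 3 hold. For every $Q_0$, the iterates of Algorithm 1 satisfy
$$\frac{Q_n-Q^*}{\delta_n}\to H\quad\text{a.s.}$$
In particular $Q_n\to Q^*$. After an a.s. finite time, every greedy policy is proper, attains $V^*$, and has the least expected termination time among such policies.

*Proof.* Define
$$(Fq)(x)=\Delta(x)+\sum_{j\in S^-}p(x,j)\min_uq(j,u).$$
This map is monotone and nonexpansive in the maximum norm. The bracket in (3) equals $(Fq_n)(x)+\delta_n$ plus a martingale difference, whose running average we call $W_n$. Truncate this difference by $I\{\|q_n\|\le r\}$ for each integer $r$. Lemmas 14 and 15 then give $W_n=o(\delta_n)$ a.s.

Fix $\epsilon\in(0,1)$. Put $y_n=q_n-W_n$ and $\delta_k^\pm=(1\pm\epsilon)\bar\delta_k$. In every sufficiently late round $k$,
$$y_{n+1}(x)=(1-\alpha_n(x))y_n(x)+\alpha_n(x)\big[(Fy_n)(x)+\tilde\delta_n(x)\big],\qquad\delta_k^-\le\tilde\delta_n(x)\le\delta_k^+.\tag{10}$$

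Let $\Psi_s=\Delta+sH$ for $s\ge0$, and $\Psi_s=\Delta+s$ for $s<0$. By (1) and the definition of $H$,
$$F\Psi_s\ge\Psi_s-s^+\quad(s\le s_0),\qquad F\Psi_s\le\Psi_s-s\quad(s\ge0).\tag{11}$$
Put $\vartheta=1/(2\max H)$, so that $0\le\Psi_{s+\vartheta r}-\Psi_s\le r/2$ for all $s$ and all $r\ge0$.

*Lower bound.* Suppose round $k$ starts with $y\ge\Psi_{b_k}$, where $b_k\le\delta_k^-\le s_0$. Let $\Pi$ be the product of the factors $1-\alpha(x)$ so far in the round. By (10), (11) and induction,
$$y_n(x)\ge\Psi_{b_k}(x)+(1-\Pi)(\delta_k^--b_k^+)$$
throughout the round. At its end, $1-\Pi\ge1-e^{-1}>1/2$. So the next round starts with $y\ge\Psi_{b_{k+1}}$, where
$$b_{k+1}=\min\big\{\delta_{k+1}^-,\ b_k+\vartheta(\delta_k^--b_k^+)\big\}.$$
Start this recursion in a late round from a sufficiently negative value. Since $\sum_k\bar\delta_k=\infty$, eventually $b_k\ge0$. From then on, $z_k=b_k/\delta_k^-$ satisfies $1\ge z_{k+1}\ge(1-\vartheta)z_k+\vartheta$. Hence $z_k\to1$.

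*Upper bound.* Start a late round with $y\le\Psi_{b'_k}$, where $b'_k\ge\delta_k^+$ is sufficiently large. By the same argument this bound holds throughout the round, and we may take
$$b'_{k+1}=(1-\vartheta)b'_k+\vartheta\delta_k^+\ge\delta_{k+1}^+.$$
Since $\bar\delta_{k+1}/\bar\delta_k\to1$, we get $b'_k/\delta_k^+\to1$.

As $\epsilon$ is arbitrary, $q_n=\Delta+\delta_n(H+o(1))$, which is the stated limit.

Consequently, greedy actions eventually minimize $Q^*(i,\cdot)$ and, among those minimizers, minimize $H(i,\cdot)$. By (1) they satisfy $Q^*(i,u)=V^*(i)$ and $H(i,u)=h(i)$. The second identity says that $h\ge0$ falls by $1$ in expectation at every step. So the policy is proper, with expected termination time $h$. The first identity then shows that its value is $V^*$. Lemma 1 completes the proof. ∎

## 7 Examples

**FrozenLake.** Consider the standard slippery $4\times4$ lake, with cells numbered $0,\dots,15$ by rows. The start is $0$, the goal is $15$, and the holes are $5,7,11,12$. The agent moves in the chosen direction or in either perpendicular direction, each with probability $1/3$, and stays in place on hitting a wall. Entering the goal costs $-1$ and all other costs are $0$. We identify the goal and the holes with $i_0$.

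The action "up" on the top row forms a silent cycle. It is the only cycle. Indeed, every action at cell $6$ can terminate. Each of the cells $10,9,8,4,13,14$ has exactly one action that cannot terminate, and these actions can lead to $6,10,9,8,9,10$ respectively. In the top row, every other action can move down.

The optimal probability of success is $14/17$ at cells $0,1,2,3,4,8,9$. At cells $6,10,13,14$ it is $9/17,13/17,15/17,16/17$. These values solve the Bellman equation and are attained by the proper policy that plays left at $0,4,6,10$, up at $1,2,3,8$, down at $9,14$ and right at $13$. By Remark 1, the cycle is exposed.

Theorem 2(c) therefore applies to online $\epsilon$-greedy Q-Learning with fixed $\epsilon>0$ and the step-sizes of Remark 2. An improper policy must use the unique cycle. Thus, from any initialization, **the greedy policy almost surely ends up never leaving the top row**. Its probability of success is $0$. Under Algorithm 1, the greedy policy eventually succeeds with probability $14/17$. The experiments in [1] use decaying exploration, which Theorem 2 does not cover.

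**Assumption 5 cannot simply be dropped.** Let $a(n)=\lambda/(n+1)$ with $0<\lambda<1/2$. Then $\Pi_m=\prod_{l<m}(1-a(l))$ is of order $m^{-\lambda}$. After $m$ updates of a pair, with reduced costs $c_l$, the running average started from $q_0$ equals
$$\Pi_m\Big(q_0+\sum_{l<m}a(l)c_l/\Pi_{l+1}\Big).$$
The sum is an $L^2$-bounded martingale plus nonnegative terms. So for large $Q_0$, with high probability all these averages stay nonnegative. Lemmas 3 and 4 then give $Q_n\to Q^*$. The same one-sided effect occurs at touchpoints of urn processes [17].

**The role of the rounds.** Take two states, each with a free action leading to the other and a free action that terminates. Then $Q^*=0$. Start both looping entries at $-1$, and use any prescribed penalty that tends to $0$ with time or with the pair's own count.

Update the looping pairs in alternating blocks, and the terminating pairs between blocks. Continue block $k\ge1$ until the updated entry exceeds the other by at most $2^{-k-1}$. Every pair is updated infinitely often, yet both looping entries are at most $-1/2$ at the end of every block.

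## 8 Conclusions

We studied Q-Learning for the SSP problem without the positive-cycle condition. It is stable under all Robbins-Monro step-sizes exactly when every cycle is silent or has positive cost. Stability does not give correctness: under persistent exploration and the step-sizes of Assumption 5, one exposed zero cycle almost surely keeps it from settling on a proper policy. A penalty that decreases by rounds restores convergence under the Minimal Assumption.

Our results are asymptotic and tabular. We have not determined the behaviour of unmodified Q-Learning under decaying exploration, or whether its limit can be correct for $a(n)$ of order $\lambda/n$ with $\lambda\ge1/2$. Finite-time bounds for Algorithm 1 also remain open.
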